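# Single-Exponentially Many Cuts Approximate Every Multicut

Claude

*Autonomous unpublished manuscript*

## Abstract

In an undirected graph with nonnegative edge costs and $k$ terminals, each demand graph on the terminals defines an instance of Minimum Multicut. These instances can have $k^{\Theta(k)}$ different optimal solutions. We show that, for $1/\log k\le\varepsilon\le k/\log k$, one list of $2^{O(k/\varepsilon)}$ cuts contains a $(1+\varepsilon)$-optimal solution to each of them, and that this exponent is best possible up to a constant factor.

The proof is algorithmic. For $0<\varepsilon\le1$, any $\rho$-approximation algorithm for Multiway Cut gives a $(1+\varepsilon)\rho$-approximation for Minimum Multicut with $2^{O(k/\varepsilon)}$ calls, in place of $k^{O(k)}$. If its guarantee is relative to the simplex relaxation, $(2/\varepsilon)^{O(k)}$ calls suffice. We also show that, for $\varepsilon$ between $1/\log k$ and a small constant, a graph preserving all multicut values within $1+\varepsilon$ may need $2^{\Omega(k/\varepsilon)}$ nodes.

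## 1 Introduction

We study Minimum Multicut with few terminals. The input is an undirected graph on $n$ nodes with nonnegative edge costs, a set of $k$ terminals, and a demand graph on the terminals. The goal is a cheapest set of edges whose removal disconnects the two ends of every demand. When the demand graph is complete, the problem is Multiway Cut.

Dahlhaus, Johnson, Papadimitriou, Seymour, and Yannakakis [9] proved that Multiway Cut is MAX SNP-hard and approximated it within $2-2/k$. Călinescu, Karloff, and Rabani [4] reached $3/2-1/k$ by embedding the graph in a simplex. For unbounded $k$, the integrality ratio of their relaxation is at most $1.2787$ [3] and at least $1.2325$ [6], and beating it is Unique Games-hard [19]. Minimum Multicut is much harder. Garg, Vazirani, and Yannakakis [13] approximate it within $O(\log k)$, and every constant ratio is Unique Games-hard [7].

An optimal multicut partitions the terminals, and once this partition is known, what remains is a Multiway Cut instance. It is remarked in [4] that Multiway Cut ratios therefore carry over to Minimum Multicut in time polynomial in $n$ and $2^k$. However, the only such reduction we know tries the partitions one by one and takes time $2^{O(k\log k)}n^{O(1)}$ (see [8, Section 2]). In single-exponential time the ratio 2 is easy: dynamic programming over subsets minimizes the total cost of isolating each block. That objective counts twice every edge shared by two blocks, so it cannot detect the savings that make smaller ratios possible.

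We show that, up to a factor $1+\varepsilon$, a graph has far fewer multicuts than its terminals have partitions. Call a list of cuts an *$\alpha$-cover* if it contains an $\alpha$-approximate minimum multicut for every demand graph. **For large $k$ and $1/\log k\le\varepsilon\le k/\log k$, the worst-case size of a smallest $(1+\varepsilon)$-cover is $2^{\Theta(k/\varepsilon)}$** (Theorem 15). The bound does not depend on $n$ or on the costs. We obtain it together with the following results, in which $0<\varepsilon\le1$.

- Given a $\rho$-approximation algorithm for Multiway Cut with $2^{O(1/\varepsilon)}$ terminals, we compute a $(1+\varepsilon)\rho$-cover with $2^{O(k/\varepsilon)}$ calls (Theorem 8). So Minimum Multicut in single-exponential time has the same approximation threshold as Multiway Cut with a large constant number of terminals in polynomial time.
- For algorithms that round the simplex relaxation, $(2/\varepsilon)^{O(k)}$ calls suffice (Theorem 12). With [3], this gives a randomized $(1.2787+\varepsilon)$-approximation, in polynomial time when $\varepsilon$ is fixed and $k=O(\log n)$.
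- For $1/\log k\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, storing all multicut values within $1+\varepsilon$ may take $2^{\Omega(k/\varepsilon)}$ bits. A graph that preserves them may need that many nodes (Theorem 14).

Our algorithms build their lists without reading the demands. They therefore apply to every requirement on the terminals that remains satisfied when more edges are cut, including Steiner multicut and bounds on the number of terminals per component.

The algorithm colors the terminals at random, as in color-coding [1], and separates the colors. It finishes the job by random merging in the style of Karger and Stein [16], with a maximum multiflow in place of the edge costs. Grouping terminals already appears in Alon's heuristics for $k=4$ and $k=8$ (see [9]). Our analysis uses the overflow label of [4] and a threshold on a logarithmic scale, as in region growing [13]. The linear program of Section 4 resembles the cluster LP of [5]. The lower bound combines assignment testers [10, 11] with gadgets in the spirit of [9].

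The lower bound also bears on vertex sparsification [20]. For two-sided terminal cuts, $2^{2^k}$ nodes preserve all values exactly [15], and $2^{\Omega(k)}$ are needed to do so [17, 18]. Andoni, Gupta, and Krauthgamer [2] study how much a factor $1+\varepsilon$ can save. For multicuts in unweighted graphs, there are exact sparsifiers of size quasipolynomial [21], and even polynomial [22], in the total degree of the terminals. Theorem 14 shows that a bound in terms of $k$ alone must be exponential, even if the sparsifier is an arbitrary graph and a small constant error is allowed. It makes no claim about two-sided cuts.

Section 2 contains notation and a lemma on random sets. Section 3 presents the algorithm, Section 4 its faster version for the simplex relaxation, and Section 5 the lower bounds.

## 2 Preliminaries

Let $G=(V,E)$ have nonnegative rational edge costs $c$, and let $T\subseteq V$ be a set of $k\ge2$ terminals. We write $n^{O(1)}$ for a polynomial in the input length, $\log$ for the binary logarithm, and $\|\cdot\|$ for the $L_1$ norm.

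**Notation.** A *cut* is any set of edges. A cut $C$ *separates* a partition $P$ of $T$ if no component of $G-C$ meets two blocks of $P$. Let $MWC(P)=MWC_G(P)$ be the least cost of such a cut. This is the optimum of the Multiway Cut instance in which each block is identified to one terminal. It is also the least cost of the edges with differently labeled ends, over all labelings of $V$ by blocks that give each terminal its own block.

If $Q$ refines $P$, every cut separating $Q$ separates $P$. A *separation problem* is a family of partitions of $T$ closed under refinement. A cut is feasible for it if the partition induced on $T$ by the remaining components is in the family. For Minimum Multicut, the family consists of the partitions into independent sets of the demand graph.

**Proposition 1.** *A list is an $\alpha$-cover if and only if, for every partition $P$, it contains a cut that separates $P$ and costs at most $\alpha\,MWC(P)$. Such a list contains an $\alpha$-approximate solution to every nonempty separation problem.*

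*Proof.* Separating $P$ is the multicut problem of a complete multipartite demand graph, so the condition is necessary. Conversely, let an optimal solution to a separation problem induce $P$. It costs at least $MWC(P)$. Any cut separating $P$ induces a refinement of $P$ and is feasible. ∎

**The relaxations.** Let $\mathrm{flow}(P)$ be the maximum total flow, under capacities $c$, on paths joining terminals of different blocks. Clearly $\mathrm{flow}(P)\le MWC(P)$. By duality, $\mathrm{flow}(P)$ is the value of the metric relaxation. Hence a cut that separates $P$ and costs at most $2\,\mathrm{flow}(P)$ can be found in polynomial time [4, Section 2].

The simplex relaxation of [4] assigns to each node $v$ a probability vector $X^v$ indexed by the blocks of $P$. The terminals of block $i$ receive the unit vector $e^i$. Its value is
$$SLP(P)=\min\sum_{uv\in E}c(u,v)\,\tfrac12\|X^u-X^v\|\ \le\ MWC(P).$$

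**Thin distributions.** When blocks are grouped at random, a node ends up with a random *set* of blocks. We need a stable way to extract one block from the distribution of this set.

Fix $0<\theta\le1/4$ and a finite index set $I$. A probability distribution $\mu$ on the subsets $A\subseteq I$ is *thin* if
$$\mu(\{A: i,j\in A\})\le\theta^4\quad\text{for all } i\ne j.$$
Let $w(x)=\min\{1,\max\{0,x/\theta-1\}\}$, and define
$$x_i=\sum_{A\ni i}\mu(A),\qquad \varphi_i(A)=\mathbf 1[i\in A]\prod_{j\in A\setminus\{i\}}\bigl(1-w(x_j)\bigr),\qquad y_i=\sum_A\mu(A)\varphi_i(A).$$
Thus $y_i\le x_i$, and $y_i$ discounts the sets in which $i$ appears with another likely index. Call $i$ *active* if $y_i>2\theta$.

**Lemma 2.** *Thin distributions have the following properties.*

*(i) For each $A$, at most one active $i$ has $\varphi_i(A)>0$.*

*(ii) If $x_i=1$, then $\varphi_i(A)=1$ for all $A\ni i$, $y_i=1$, and no other index is active.*

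*(iii) Let $\mu=(1-s)\mu^0+s\mu^1$, $0\le s\le 1$, move between two thin distributions, and put $D=\frac12\|\mu^0-\mu^1\|$. Denote derivatives in $s$ by dots, and put $a_i=\sum_A\dot\mu(A)\varphi_i(A)$, so that $\dot y_i=a_i+\sum_A\mu(A)\dot\varphi_i(A)$. For all but finitely many $s$, with $i$ ranging over the active indices,*
$$\sum_i|a_i|+\Bigl|\sum_i a_i\Bigr|\le2D,\qquad \sum_i\sum_A\mu(A)\,|\dot\varphi_i(A)|\le4\theta D. \tag{1}$$

*Proof.* An active $j$ has $w(x_j)=1$, which gives (i). If $x_i=1$, thinness gives $x_j\le\theta^4$, and so $w(x_j)=0$, for every $j\ne i$. This gives (ii).

In (iii), $\mu$ is thin for every $s$, and $x_i$, $\varphi_i(A)$, $y_i$ are continuous and piecewise polynomial in $s$. Put $\varphi_*(A)=1-\sum_{i\text{ active}}\varphi_i(A)$, which is nonnegative by (i). Since $\sum_A\dot\mu(A)=0$, we have $\sum_i a_i=-\sum_A\dot\mu(A)\varphi_*(A)$. The first expression in (1) is therefore at most $\sum_A|\dot\mu(A)|=2D$.

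Next let $H=\{j:x_j\ge\theta\}$, which contains the active indices, and let $M=\mathbb E_\mu|A\cap H|\ge\theta|H|$. Then
$$M^2\le\mathbb E_\mu|A\cap H|^2\le M+\theta^4|H|^2\le M+\theta^2M^2 .$$
So $M\le2$ and $|H|\le2/\theta$. The derivative of $w(x_j)$ vanishes for $j\notin H$, and its absolute value is at most $D/\theta$ because $|\dot x_j|\le D$. The second expression in (1) is therefore at most
$$\sum_{i\in H}\ \sum_{j\in H\setminus\{i\}}\frac D\theta\,\mu(\{A:i,j\in A\})\le\frac4{\theta^2}\cdot\frac D\theta\cdot\theta^4=4\theta D.\qquad∎$$

## 3 The Algorithm

We first give a randomized procedure that outputs at most $k$ cuts. For each fixed partition, one of them is a good cut with probability $2^{-O(k/\varepsilon)}$. We then derandomize it.

**Merging.** A *rule* assigns to each partition $Q$ of $T$ nonnegative weights on the pairs of its blocks. *Random merging* starts from the partition into singletons. While the total weight is positive, it picks a pair of blocks with probability proportional to its weight, merges them, and evaluates the rule again. In the *flow rule*, we compute a flow of value $\mathrm{flow}(Q)$, and the weight of a pair is the amount sent between its two blocks.

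Let $0<\varepsilon\le1$ and $q=\lceil e^{256/\varepsilon}\rceil$. Let $\mathcal A$ be a deterministic $\rho$-approximation algorithm for Multiway Cut with at most $q$ terminals.

**The Sampling Procedure**

1. Give each terminal an independent uniform color from $\{1,\dots,q\}$.
2. Use $\mathcal A$ to separate the color classes. Give each resulting component the color of its terminals, or color 1 if it has none.
3. Let $C$ be the set of edges whose ends have different colors.
4. Run random merging with the flow rule in $G-C$.
5. For each partition $Q$ visited, find a cut $C_Q$ that separates $Q$ in $G-C$ and costs at most $2\,\mathrm{flow}_{G-C}(Q)$. Output $C\cup C_Q$.

### 3.1 Analysis

Fix a target partition $P$, which the procedure does not know. If $Q$ refines $P$, call a pair of blocks of $Q$ *safe* if both lie in one block of $P$. For $0<p<1$, call $Q$ *$p$-final* if it refines $P$ and its safe pairs have at most $p$ times the total weight. This includes the case of total weight zero.

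**Lemma 3.** *Under any rule, random merging visits a $p$-final partition with probability at least $p^k$.*

*Proof.* The initial partition refines $P$. If the current one refines $P$ and is not $p$-final, the process continues, and the next one refines $P$ with probability greater than $p$. There are fewer than $k$ merges. ∎

**Lemma 4.** *If $Q$ is $p$-final under the flow rule, then $\mathrm{flow}(Q)\le MWC(P)/(1-p)$.*

*Proof.* The unsafe pairs carry at least $(1-p)\,\mathrm{flow}(Q)$, and all of this flow runs between different blocks of $P$. ∎

With $p=1/2$, merging alone thus achieves ratio 4 with probability at least $2^{-k}$. The next lemma shows that after the coloring step, this ratio is paid on only a small fraction of the cost. It assumes nothing about how the nonterminals are colored, which lets us treat $\mathcal A$ as a black box.

**Lemma 5.** *Let $q\ge256$. Consider a random coloring of $V$ that is constant on each block of $P$ and gives any two distinct blocks the same color with probability at most $1/q$. Let $C$ be the set of edges whose ends have different colors. Then*
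$$\mathbb E\bigl[MWC_{G-C}(P)\bigr]\le\frac{32}{\ln q}\,\mathbb E[c(C)].$$

*Proof.* Put $\theta=q^{-1/4}$ and $L=\ln\frac1{2\theta}\ge\frac18\ln q$. Let $A_v$ be the set of blocks having the color of $v$, and let $\mu_v$ be its distribution. Each $\mu_v$ is thin, and it has $x_i=1$ if $v$ lies in block $i$.

Let $\psi(y)=0$ for $y\le2\theta$, and $\psi(y)=\frac1L\ln\frac y{2\theta}$ for $2\theta\le y\le1$. Draw one uniform point of $[0,1)^2$, independently of the coloring. For a thin $\mu$ and a set $A$, let $\lambda(\mu,A)$ be the index $i$ for which this point lies in the rectangle
$$[0,\varphi_i(A))\times[0,\psi(y_i)).$$
By Lemma 2(i) there is at most one such index. If there is none, let $\lambda(\mu,A)$ be an overflow label $*$.

Label each node $v$ by $\lambda(\mu_v,A_v)$. By Lemma 2(ii), each terminal is labeled by its own block. Hence the edges of $G-C$ with differently labeled ends separate $P$ in $G-C$.

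Fix an edge $uv$, and let $\mu$ move from $\mu_u$ to $\mu_v$ as in Lemma 2(iii). Here $D\le\Pr[A_u\ne A_v]\le\Pr[uv\in C]$. When a rectangle $[0,a)\times[0,b)$ varies with $s$, the symmetric difference of its first and last positions has area at most $\int_0^1(|\dot a|\,b+a\,|\dot b|)\,ds$. So, for each fixed $A$,
$$\Pr[\lambda(\mu_u,A)\ne\lambda(\mu_v,A)]\le\int_0^1\sum_{i\text{ active}}\Bigl(|\dot\varphi_i(A)|+\varphi_i(A)\frac{|\dot y_i|}{L\,y_i}\Bigr)ds. \tag{2}$$

If $uv\notin C$, then $A_u=A_v$. Therefore, for every $s$,
$$\Pr[uv\notin C,\ A_u=A]\le\min\{\mu_u(A),\mu_v(A)\}\le\mu(A).$$
Multiply (2) by this probability and sum over $A$. In the second term, $\sum_A\mu(A)\varphi_i(A)=y_i$ cancels the denominator. By (1), the sum of $|\dot y_i|$ over active $i$ is at most $(2+4\theta)D\le3D$. We obtain
$$\Pr[uv\notin C\text{ and }u,v\text{ have different labels}]\le4\theta D+\frac{3D}L\le\frac{4D}L,$$
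where we used $4\theta L\le2/e$. Multiplying by $c(u,v)$ and summing over the edges proves the lemma. ∎

**Theorem 6.** *For every partition $P$, with probability at least $\frac12(2q)^{-k}$, the procedure outputs a cut that separates $P$ and costs at most $(1+\varepsilon)\rho\,MWC(P)$.*

*Proof.* With probability at least $q^{-k}$, the colors in step 1 are constant on each block of $P$. Condition on this event. The blocks then have independent uniform colors. Also, $P$ refines the partition into color classes, so $c(C)\le\rho\,MWC(P)$.

By Lemma 5 and Markov's inequality, with conditional probability at least $1/2$,
$$MWC_{G-C}(P)\le\tfrac\varepsilon4\,\rho\,MWC(P). \tag{3}$$
By Lemma 3, step 4 then visits a $\frac12$-final $Q$ with probability at least $2^{-k}$. By Lemma 4, applied in $G-C$, we have $c(C_Q)\le4\,MWC_{G-C}(P)\le\varepsilon\rho\,MWC(P)$. The cut $C\cup C_Q$ separates $Q$, and hence $P$. ∎

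### 3.2 Derandomization

The colorings can be enumerated. Enumerating single merges would cost $k^{\Theta(k)}$, so we merge in batches.

**Lemma 7.** *For any rule and $0<p<1$, one can list at most $(1000/p^7)^k$ partitions so that, for every $P$, the list contains a $p$-final partition. Each entry takes one evaluation of the rule and polynomial additional time.*

*Proof.* We build a tree of partitions rooted at the partition into singletons. At a node $Q$, regard the pairs of positive weight as the edges of a simple graph on the blocks, sorted by nonincreasing weight.

For each prefix length $j$, put $s=\max\{1,\lfloor\sqrt{pj}\rfloor\}$ and $d=\lceil ps/2\rceil$. A simple graph containing no forest of $s$ edges has at most $\binom s2\le pj/2$ edges. So we can split the prefix greedily into forests of exactly $s$ edges and a remainder of at most $pj/2$ edges. For each forest and each set of $d$ of its edges, create a child of $Q$ by merging along those edges. This child has $d$ fewer blocks.

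Suppose $Q$ refines $P$ and is not $p$-final. The weight vector is a nonnegative combination of indicator vectors of prefixes, so some prefix, of length $j$, has more than $pj$ safe edges. More than $pj/2$ of them lie in its forests, of which there are at most $j/s$. One forest thus has at least $d$ safe edges, and some child of $Q$ refines $P$. Following such children leads to a $p$-final partition.

It remains to count. For a given $d$ we have $s\le2d/p$ and $j\le(s+1)^2/p\le9d^2/p^3$. Each $j$ has at most $j$ forests, and each forest has $\binom sd\le(2e/p)^d$ subsets. So the number of children with $d$ fewer blocks is at most
$$81d^4p^{-6}(2e/p)^d\le B^d,\qquad B=500/p^7.$$
An integer $r$ has at most $2^r$ compositions. Hence at most $(2B)^r$ nodes have $k-r$ blocks, and the tree has at most $(2B)^k$ nodes. ∎

**Theorem 8.** *Let $0<\varepsilon\le1$, and let $\mathcal A$ be a $\rho$-approximation algorithm for Multiway Cut with at most $\lceil e^{256/\varepsilon}\rceil$ terminals. A $(1+\varepsilon)\rho$-cover of size $2^{O(k/\varepsilon)}$ can be computed deterministically with $2^{O(k/\varepsilon)}$ calls to $\mathcal A$ and $2^{O(k/\varepsilon)}n^{O(1)}$ additional time.*

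*Proof.* Try all $q^k$ colorings, and replace step 4 by the list of Lemma 7 with $p=1/2$. For each $P$, the proof of Theorem 6 shows that some coloring satisfies both (3) and $c(C)\le\rho\,MWC(P)$. The list for that coloring contains a $\frac12$-final partition, which gives the required cut. ∎

If $\mathcal A$ is randomized with expected ratio $\rho$, take the best of $O(k/\varepsilon^2)$ runs in each call. By Markov's inequality and a union bound, with probability at least $0.99$ all calls have ratio at most $(1+\varepsilon)\rho$, and the theorem applies with this ratio.

**Corollary 9.** *For $\rho\ge1$, the following are equivalent.*

*(a) For every fixed $q$ and $\varepsilon>0$, Multiway Cut with $q$ terminals has a polynomial-time $(\rho+\varepsilon)$-approximation.*

*(b) For every fixed $\varepsilon>0$, Minimum Multicut has a $(\rho+\varepsilon)$-approximation running in time $2^{O(k)}n^{O(1)}$.*

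*Proof.* Statement (a) is a special case of (b). For the converse, return the cheapest feasible cut in the cover of Theorem 8. ∎

Merging alone also handles node costs. Here a ratio below 2 is Unique Games-hard already for a large constant number of terminals [12].

**Proposition 10.** *Suppose that cuts are sets of nonterminal nodes, that costs are on these nodes, and that no two terminals are adjacent. For $0<\varepsilon\le1$, a $(2+\varepsilon)$-cover can be computed in time $(2/\varepsilon)^{O(k)}n^{O(1)}$.*

*Proof.* Define $\mathrm{flow}(Q)$ with node capacities. Lemma 4 is unchanged, and a node cut that separates $Q$ and costs at most $2\,\mathrm{flow}(Q)$ can be found in polynomial time [14]. Apply Lemma 7 with $p=\varepsilon/(2+\varepsilon)$. ∎

## 4 Using the Simplex Relaxation

For the simplex relaxation, the logarithmic loss of Lemma 5 can be replaced by a polynomial one.

**Lemma 11.** *Let each node $v$ have a thin distribution $\mu_v$ on sets of blocks of $Q$, with $x_i=1$ whenever $v$ lies in block $i$. Then*
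$$SLP(Q)\le\frac{1+4\theta}{1-2\theta}\sum_{uv\in E}c(u,v)\,\tfrac12\|\mu_u-\mu_v\|.$$

*Proof.* For a thin $\mu$, put
$$X_i=\frac{\max\{0,\,y_i-2\theta\}}{1-2\theta},\qquad X_*=1-\sum_iX_i.$$
By Lemma 2(i), the active $y_i$ sum to at most 1, so $X$ is a probability vector. By Lemma 2(ii), the terminals of block $i$ are mapped to $e^i$. Along the segment from $\mu_u$ to $\mu_v$, inequality (1) gives
$$(1-2\theta)\|\dot X\|=\sum_{i\text{ active}}|\dot y_i|+\Bigl|\sum_{i\text{ active}}\dot y_i\Bigr|\le2D+8\theta D=(1+4\theta)\|\mu_u-\mu_v\|.$$
Integrate over $s$. Finally, add the coordinate $*$ to that of one fixed block. This increases no distance and yields a feasible solution. ∎

**Theorem 12.** *For $0<\varepsilon\le1$, one can list $(2/\varepsilon)^{O(k)}$ partitions, deterministically and in time $(2/\varepsilon)^{O(k)}n^{O(1)}$, so that every partition $P$ has a listed refinement $Q$ with $SLP(Q)\le(1+\varepsilon)SLP(P)$.*

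*Proof.* Put $\theta=1/\lceil10/\varepsilon\rceil$ and $p=\theta^4$, so that $(1+4\theta)/(1-2\theta)<1+\varepsilon$. We define a rule through a linear program. Given $Q$, its variables are a distribution $\mu_v$ on sets of blocks for each node $v$, a number $z_{ij}$ for each pair of blocks, and a number $t$.

Minimize $t$ subject to
$$\begin{aligned}
\mu_v(\{A:i\in A\})&=1&&\text{for all blocks } i\text{ and all }v\text{ in block }i,\\
\mu_v(\{A:i,j\in A\})&\le z_{ij}&&\text{for all }v\in V\text{ and }i\ne j,\\
\textstyle\sum_{uv\in E}c(u,v)\,\frac12\|\mu_u-\mu_v\|&\le SLP(Q)/(1+\varepsilon),\\
z_{ij}&\le t&&\text{for all }i\ne j.
\end{aligned}$$
It can be solved in time $2^{O(k)}n^{O(1)}$. If $SLP(Q)=0$ or the program is infeasible, all weights are zero.

Otherwise, the optimum $t^*$ exceeds $p$, since a solution with $t\le p$ would contradict Lemma 11. Let the weights $F_{ij}$ be optimal dual multipliers of the constraints $z_{ij}\le t$. By duality they sum to 1, and $\sum F_{ij}z_{ij}\ge t^*>p$ for every $(\mu,z)$ satisfying the other constraints.

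Suppose that $Q$ refines $P$ and $SLP(Q)>(1+\varepsilon)SLP(P)$. View each block of $P$ as a set of blocks of $Q$. An optimal simplex solution for $P$ then becomes a family $(\mu_v)$. It satisfies the first three constraints with $z_{ij}=1$ on the safe pairs and $z_{ij}=0$ on the others. So the safe pairs have weight greater than $p$, and $Q$ is not $p$-final. Lemma 7 now gives the list. ∎

Any algorithm that rounds the simplex relaxation within a factor $\rho$ turns this list into a $(1+\varepsilon)\rho$-cover. The randomized rounding of [3] has expected cost at most $1.2787\,SLP(Q)$. So every separation problem with a polynomial-time membership test has a randomized $(1.2787+\varepsilon)$-approximation in time $(2/\varepsilon)^{O(k)}n^{O(1)}$.

## 5 Lower Bounds

We build graphs whose values $MWC(P)$ encode an arbitrary subset of a large code. We use assignment testers [10, 11] in the following form, obtained by writing their constant-size constraints in 3-CNF.

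> There is a constant $0<\gamma\le1$ such that every nonempty $U\subseteq\{0,1\}^r$ has a 3-CNF formula $\Phi(z,z')$, with auxiliary variables $z'$, satisfying two conditions. If $z\in U$, some $z'$ satisfies all clauses. For all $z$ and $z'$, the fraction of violated clauses is at least $\gamma\,\mathrm{dist}(z,U)/r$.

Here $\mathrm{dist}$ is the Hamming distance. We need no bound on the size of $\Phi$, and we pad each clause to exactly three literals by repetition.

**Gadgets.** An *or-star* of weight $\omega$ on $r$ pairs of nodes is a new node joined to all $2r$ nodes by edges of cost $\omega$. Suppose that its center is labeled optimally and that no label occurs in two different pairs. Then it costs $(2r-2)\omega$ if the two nodes of some pair have equal labels, and $(2r-1)\omega$ otherwise. We call its cost minus $(2r-2)\omega$ its *excess*.

Each *type* $\tau$ has two terminals, $0_\tau$ and $1_\tau$, which will be singleton blocks. A *variable* $z$ of type $\tau$ is a node joined to both of them by *anchor* edges. Each anchor edge costs as much as all the or-star edges at $z$ together. Moving $z$ from any other label to $0_\tau$ therefore never increases the cost. We may thus assume that each variable has the label $0_\tau$ or $1_\tau$, and cuts exactly one anchor edge. The literal "$z=b$" is represented by the pair $(z,b_\tau)$.

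**The network.** Let $m$ be a multiple of $2^h$, with $h\ge1$. Create a node $(\ell,a)$, called a *wire*, for $0\le\ell\le h$ and $0\le a<m$. The wires with $\ell=0$ or $\ell=h$ are terminals.

For $1\le\ell\le h$, each pair $\{a,a'\}$ differing only in the $\ell$th lowest binary digit defines a *switch* of layer $\ell$. Its two *positions*, 0 and 1, are the two matchings between $\{(\ell-1,a),(\ell-1,a')\}$ and $\{(\ell,a),(\ell,a')\}$. We call the matched pairs *links*; they are not edges of the graph.

There are $N=mh/2$ switches. A *setting* $s\in\{0,1\}^N$ arranges the wires into $m$ disjoint paths of links from layer 0 to layer $h$. As in any butterfly network, such a path is determined by its two ends. Let $P_s$ be the partition that pairs the ends of each path and leaves all other terminals as singletons.

Give each switch of layer $\ell$ twenty-two variables, called *selectors*, of types $(\ell,1),\dots,(\ell,22)$. For each selector $z$, each position $b$ of its switch, and each of the two links of that position, add an or-star of weight 1 on the link and the literal "$z=1-b$".

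**The test.** Let $S$ be a nonempty set of settings. Let $U$ consist of the vectors of selector values obtained by repeating each bit of a member of $S$ twenty-two times. Take the formula $\Phi$ for $U$, and let $R$ be its number of clauses. Its auxiliary variables all receive one new type.

For each clause $l_1\vee l_2\vee l_3$, add fresh variables $f_1,f_2,f_3$ of three further types, the same three for all clauses. Add four or-stars of weight $m/R$, representing
$$f_1\vee f_2\vee f_3,\qquad \neg f_1\vee l_1,\qquad\neg f_2\vee l_2,\qquad\neg f_3\vee l_3.$$
Within each of these stars the types are distinct. So its excess is 0 if its clause is satisfied and $m/R$ otherwise.

Call the resulting graph $G_S$. It has $2m+44h+8$ terminals. Counting anchors but not excesses, the four network stars of a selector cost 12, and the four stars of a clause cost $19m/R$. A labeling therefore costs its total excess plus
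$$Z=264N+19m\le151\,mh,$$
a number independent of $S$.

**Lemma 13.** *In $G_S$, every setting $s$ satisfies $MWC(P_s)\ge Z+\gamma\,\mathrm{dist}(s,S)/h$. If $s\in S$, then $MWC(P_s)=Z$.*

*Proof.* If $s\in S$, label each wire by the block of its path, set the selectors according to $s$, and satisfy all clauses. Every excess is then zero.

For the lower bound, take an optimal labeling for $P_s$ in which each variable has a label of its own type. Let $\sigma$ be a setting that agrees with at least eleven selectors of each switch. Call a link *broken* if its wires have different labels, and let $B$ be the number of broken links on the paths of $\sigma$. Call a selector *spoiled* if some wire of its switch has one of the two labels of its type.

At most $B$ selectors are spoiled. To see this, split the paths of $\sigma$ into maximal segments of constant label. The first segment of a path carries the label of a two-terminal block and spoils nothing. There are $B$ other segments. One with a label of type $(\ell,j)$ spoils at most one selector, because its path meets only one switch of layer $\ell$.

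The four network stars of an unspoiled selector have total excess equal to the number of broken links in the position it selects. For a spoiled selector the total is at least $-8$. So a switch with $e$ spoiled selectors, and with $\beta\le2$ broken links in its position under $\sigma$, has excess at least
$$(11-e)\beta-8e\ge11\beta-10e.$$
The network stars thus have total excess at least $11B-10B=B$.

A path of $\sigma$ with no broken link has both ends in one block of $P_s$. It is then a path of $s$ as well, and $\sigma$ agrees with $s$ on its switches. At most $B$ paths have a broken link, so $B\ge\mathrm{dist}(\sigma,s)/h$.

The selector values differ from every member of $U$ in at least a $\mathrm{dist}(\sigma,S)/(2N)$ fraction of the coordinates. Each violated clause of $\Phi$ forces one of its four stars to be violated. So the test stars have total excess at least
$$\gamma m\,\mathrm{dist}(\sigma,S)/(2N)=\gamma\,\mathrm{dist}(\sigma,S)/h.$$
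The triangle inequality and $\gamma\le1$ complete the proof. ∎

**Theorem 14.** *There is a constant $\varepsilon_0>0$ with the following property. Let $k$ be sufficiently large and $1/\log k\le\varepsilon\le\varepsilon_0$. In the worst case over graphs $G$ with $k$ terminals:*

*(i) a string that determines, for every $P$, a number between $MWC_G(P)$ and $(1+\varepsilon)MWC_G(P)$ needs $2^{\Omega(k/\varepsilon)}$ bits;*

*(ii) a graph $G'$ on the same terminals with $MWC_G(P)\le MWC_{G'}(P)\le(1+\varepsilon)MWC_G(P)$ for every $P$ needs $2^{\Omega(k/\varepsilon)}$ nodes;*

*(iii) a $(1+\varepsilon)$-cover needs $2^{\Omega(k/\varepsilon)}$ cuts.*

*Proof.* Put $\varepsilon_0=\gamma/2500$ and $h=\lfloor\varepsilon_0/\varepsilon\rfloor\ge1$. Since $2^h\le\sqrt k$, there is a multiple $m$ of $2^h$ between $k/4$ and $k/3$. Add isolated terminals to reach $k$. Then $N=\Omega(k/\varepsilon)$.

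By the Gilbert–Varshamov bound, there is a set $K$ of at least $2^{N/6}$ settings at pairwise distance at least $N/4$. Let $S\subseteq K$ be nonempty. By Lemma 13, in $G_S$ we have $MWC(P_s)=Z$ for $s\in S$, while
$$MWC(P_s)\ge Z+\gamma m/8>(1+2\varepsilon)Z\qquad\text{for }s\in K\setminus S.$$
Comparing the estimates with the fixed threshold $(1+\varepsilon)Z$ recovers $S$. There are $2^{|K|}-1$ choices of $S$, so any encoding that recovers $S$ needs at least $|K|-1$ bits in the worst case. This proves (i).

For (ii), let $G'$ have $n'$ nodes. Combine parallel edges, cap all costs at $2Z$, and round them down to multiples of $\varepsilon Z/n'^2$. The value of $P_s$ stays at most $(1+\varepsilon)Z$ for $s\in S$, and stays above this threshold for $s\in K\setminus S$. The rounded graph therefore encodes $S$ in $O(n'^2\log(n'/\varepsilon))$ bits.

For (iii), record the partitions induced by those cuts of the cover that cost at most $(1+\varepsilon)Z$. A setting $s\in K$ is in $S$ exactly when one of these partitions refines $P_s$. This encodes $S$ with $k\lceil\log k\rceil$ bits per cut. ∎

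**Theorem 15.** *For sufficiently large $k$ and $1/\log k\le\varepsilon\le k/\log k$, the largest size of a smallest $(1+\varepsilon)$-cover, over all graphs with $k$ terminals, is $2^{\Theta(k/\varepsilon)}$.*

*Proof.* For $\varepsilon\le3$, the upper bound is Theorem 8 with an exact algorithm $\mathcal A$ and parameter $\min\{1,\varepsilon\}$.

For $\varepsilon>3$, put $\alpha=(1+\varepsilon)/2$. Run random merging in $G$ with the flow rule, and output a cut of cost at most $2\,\mathrm{flow}(Q)$ for each visited $Q$. By Lemmas 3 and 4 with $p=1-1/\alpha$, one run serves a given $P$ within ratio $2\alpha$ with probability at least $(1-1/\alpha)^k\ge4^{-k/\alpha}$. There are at most $k^k$ partitions, so some collection of $O(4^{k/\alpha}k\log k)$ runs serves them all. Since $k/\varepsilon\ge\log k$, this gives $2^{O(k/\varepsilon)}$ cuts.

For $\varepsilon\le\varepsilon_0$, the lower bound is Theorem 14(iii). For $\varepsilon>\varepsilon_0$, take a star with $k-1$ unit-cost edges in which all nodes are terminals. Put $r=\lfloor(k-1)/(2+2\varepsilon)\rfloor$. For any $r$ leaves, consider the demands that separate them from the center. The cover must have a cut that contains their edges and has at most $(1+\varepsilon)r\le(k-1)/2$ edges. One such cut serves at most a $2^{-r}$ fraction of the choices of leaves. So the cover has at least $2^r=2^{\Omega(k/\varepsilon)}$ members. ∎

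The size of the list in Theorem 12 is optimal in the same sense.

**Proposition 16.** *For $1/k\le\varepsilon\le1/100$, there is a graph for which every list with the property in Theorem 12 has $(1/\varepsilon)^{\Omega(k)}$ members.*

*Proof.* Put $r=\lfloor1/(2\varepsilon)\rfloor$, $g=\lfloor k/(2r)\rfloor$, and $m=gr\ge k/4$. Take $g$ disjoint copies of $K_{r,r}$ with unit costs, add isolated nodes to reach $k$, and make every node a terminal. Then $SLP(P)$ counts the edges between different blocks.

There are $(r!)^g\ge(r/e)^m$ ways to choose a perfect matching in each copy, and each gives a partition of value at most $mr$. A refinement within ratio $1+\varepsilon$ splits at most $\varepsilon mr\le m/2$ of its pairs. Such a refinement serves at most $r^{m/2}$ matchings. So the list has at least $(\sqrt r/e)^m$ members. ∎

## 6 Concluding Remarks

We have not determined the integrality ratio of the simplex relaxation, which is the main question left by [4]. Our results enlarge what that number governs. Let $\rho^*$ be its supremum over all numbers of terminals. For any separation problem with optimum $OPT$, the least value $SLP(Q)$ over the feasible partitions listed in Theorem 12 lies between $OPT/\rho^*$ and $(1+\varepsilon)OPT$. So the optimum of Minimum Multicut can be estimated within any fixed ratio above $\rho^*$ in time $2^{O(k)}n^{O(1)}$. Every smaller ratio is Unique Games-hard already for some constant $k$ [19].

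Several questions remain. Our lower bounds concern objects that serve all demands at once, and they leave open whether an algorithm that reads the demands can achieve a constant ratio in time $2^{o(k)}n^{O(1)}$. A cover gives a table of $2^{O(k/\varepsilon)}$ partitions and costs that approximates all multicut values, but we do not know whether a graph of that size can do the same. Finally, for node costs, we do not know whether covers of size $2^{O(k)}$ exist for any fixed ratio below 2.
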